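# The efficiency bound in nonparametric regression for clustered data with large clusters and unknown covariance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For clusters of fixed size, a smoothing spline has the smallest variance when it is weighted by the true within-cluster covariance matrix. If the cluster size $m$ is comparable with the number of clusters $n$, or larger, an unstructured covariance cannot be estimated consistently. We find the exact asymptotic minimax risk in this situation, for truncated integrated squared error over a known Sobolev ellipsoid of centred functions. We assume independent covariates with a common known law, Gaussian errors independent of the covariates, and conditions on the size and spread of the eigenvalues of the covariance. The eigenvectors are arbitrary, and $m/n$ may tend to zero, to a positive constant or to infinity. The risk is given by Pinsker's formula, with the error precision replaced by the free Fisher information of the singular values of the error matrix. One estimator, which smooths pseudo-observations and uses no knowledge of the covariance, attains the bound in all three regimes. Its risk bound extends to arbitrary fixed error matrices whose median singular value is neither too large nor too small. For Brownian errors, smoothness greater than one and $m/n\to\infty$, the effective sample size is $4mn^2$, compared with $2mn$ for unweighted smoothing and $2m^2n$ from the formula for fixed $m$.

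*Some key words:* Efficiency bound; Equivalent kernel; Free Fisher information; Large cluster; Longitudinal data; Pinsker constant; Pseudo-observation; Working covariance.

## 1. INTRODUCTION

The proper use of within-cluster correlation is a central issue in nonparametric regression for clustered/longitudinal data. Lin & Carroll (2000) found that conventional kernel estimators do best by ignoring it. In contrast, the splines studied by Welsh et al. (2002) and the seemingly unrelated kernel estimator of Wang (2003) profit from it. Lin et al. (2004) explained this by showing that the last two methods smooth the same kind of pseudo-observations. With $n$ clusters of fixed size $m$ and identically distributed covariates, their smallest variance is that of $n\,\mathrm{tr}(\Sigma^{-1})$ independent observations of unit variance, and it is obtained by using the true covariance matrix $\Sigma$. For bounded $m$ the covariance can be estimated consistently, and efficient procedures rely on this; see for example Liang & Zeger (1986) and Cheng et al. (2016).

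Lin et al. (2004, § 8) left open the case in which $m$ also grows, as it does in overnight electroencephalography. Rates of convergence with many observations per subject have since been obtained for the mean of functional data (Cai & Yuan, 2011; Zhang & Wang, 2016). Yang (2001) and Kulik & Raimondo (2009) gave rates for random designs with long-range dependent errors. Atanasov et al. (2024) calculated exact risks of ridge regression with correlated samples and a given weight matrix. These results do not say how much can be gained from a large covariance matrix that has to be learned from the same data.

Three questions arise. Can the effective sample size $n\,\mathrm{tr}(\Sigma^{-1})$ still be attained? If not, what is the best that any estimator can do? Which working covariance achieves it?

We answer these questions for covariates that are independent and identically distributed. In § 2 we construct pseudo-observations by transforming the singular values of a residual matrix. In § 3 we obtain the equivalent kernel and a risk bound, with no probability model for the errors. Section 4 evaluates the Fisher information that remains when the eigenvectors of $\Sigma$ are unknown. Section 5 contains the main theorem, which shows that the upper and lower bounds agree, and § 6 discusses its limitations. Proofs are in the Appendix.

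Several ingredients come from elsewhere. The functional in our bound is the free Fisher information of Voiculescu (1993), whose rectangular version was studied by Benaych-Georges (2009). The optimal transformation turns out to be the eigenvalue shrinkage of Stein (1986) and Ledoit & Péché (2011), which was derived for estimating the covariance or its inverse. The same functional governs the denoising of rotationally invariant matrices (Troiani et al., 2022; Pourkamali et al., 2024), and for $m\asymp n$ our Proposition 2(ii) is closely related to those results. Our pilot estimator is a nonparametric version of the nuclear norm estimator of Moon & Weidner (2018). The one-step correction and the penalised score estimate are matrix analogues of the methods of Stone (1975) and Cox (1985). To our knowledge, the efficiency bound over all regression estimators and its attainment are new.

## 2. THE MODEL AND THE ESTIMATORS

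### 2.1. *The model*

Suppose that

$$Y_{ij}=\theta(T_{ij})+\varepsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m).\tag{1}$$

Let $N=nm$, and write (1) as $Y=\theta(T)+\varepsilon$ in terms of $n\times m$ matrices. The letters $c$ and $C$ denote positive constants.

*Condition* 1. The $T_{ij}$ are independent with a known common law $F$, and are independent of $\varepsilon$. The functions $\phi_1,\phi_2,\dots$ are orthonormal in $L^2(F)$, have mean zero, and satisfy $\sum_{k\le K}\phi_k^2(t)\le CK$ for all $t$ and $K$. The function $\theta=\sum\theta_k\phi_k$ belongs to the known set $\Theta=\{\sum a_k\theta_k^2\le L\}$, where $0\le a_1\le a_2\le\cdots$, $a_k\sim(\alpha k)^{2\beta}$, $\alpha>0$ and $\beta>1/2$.

The main example is the class of centred functions on $[0,1]$ with $\int\{\theta^{(\beta)}\}^2\le L$, where $\beta$ is an integer and $F$ has a continuous positive density. The $\phi_k$ are then the eigenfunctions of the spline penalty (Speckman, 1985), and the bound on $\sum\phi_k^2$ follows from Sobolev's inequality. We write $\|\cdot\|$ for the norm of $L^2(F)$.

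For $\nu$ independent observations of unit variance, the weights and the minimax risk of Pinsker (1980) are

$$\ell_k(\nu)=(1-\omega a_k^{1/2})_+,\qquad \omega=\left\{\frac{\beta}{(\beta+1)(2\beta+1)\alpha L\nu}\right\}^{\beta/(2\beta+1)},$$

$$R(\nu)=\{(2\beta+1)L\}^{1/(2\beta+1)}\left\{\frac{\beta}{\alpha(\beta+1)\nu}\right\}^{2\beta/(2\beta+1)}.$$

Approximation of sums by integrals shows that, as $\nu\to\infty$,

$$\omega^2L+\nu^{-1}\sum\ell_k^2\sim\nu^{-1}\sum\ell_k\sim R(\nu),\qquad(\nu\omega)^{-1}\sum a_k^{1/2}\ell_k\to L.\tag{2}$$

Call a positive sequence $\sigma$ *moderate* if $K=(N/\sigma^2)^{1/(2\beta+1)}$ tends to infinity and is $O(N^{1/2-\delta_0})$ for some $\delta_0>0$. Here $1/K$ is the order of the optimal bandwidth at noise level $\sigma$. Constant sequences are moderate.

### 2.2. *Working covariances and free Fisher information*

Put $p=\min(n,m)$, $q=\max(n,m)$ and $y=p/q$. For $n\times m$ matrices let $\langle A,B\rangle=N^{-1}\mathrm{tr}(A^{\mathrm T}B)$ and $|A|^2=\langle A,A\rangle$. Write the singular value decomposition as

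$$A=q^{1/2}\sum_{k=1}^px_ku_kv_k^{\mathrm T},\qquad x_1\ge\dots\ge x_p\ge0.$$

Define $|A|_1=p^{-1}\sum x_k$, $|A|_\infty=x_1$ and $\mathrm{med}(A)=x_{\lceil p/2\rceil}$. Let $\mu_A$ be the empirical law of the $2p$ points $\pm x_k$. For an odd function $g$, set

$$g[A]=q^{1/2}\sum_{k=1}^pg(x_k)u_kv_k^{\mathrm T}.$$

If $A$ is a matrix of residuals and $m\le n$, then $g[A]=AV^{-1}$ with $V^{-1}=\sum\{g(x_k)/x_k\}v_kv_k^{\mathrm T}$. Thus $g$ specifies a working covariance $V$. The choice $g(x)=x$ gives working independence, and $g(x)=1/x$ gives the sample covariance.

For a symmetric law $\mu$, define

$$D(g;\mu,y)=(1-y)\int\frac{g(x)}x\,d\mu(x)+y\iint\frac{g(x)-g(x')}{x-x'}\,d\mu(x)\,d\mu(x'),$$

$$Q(g;\mu,y)=2D(g;\mu,y)-\int g^2d\mu,\qquad I(\mu,y)=\sup_{g\in\mathcal G}Q(g;\mu,y),\tag{3}$$

where the quotients are extended by continuity and $\mathcal G$ is the set of smooth odd functions with compact support. We call $I(\mu,y)$ the free Fisher information.

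The quantity $D(g;\mu_A,y)$ is essentially the average derivative of an entry of $g[A]$ with respect to the same entry of $A$. It takes the place of the diagonal of $V^{-1}$ in the theory for fixed $m$, and it allows for the dependence of $V$ on the residuals.

### 2.3. *Pseudo-observations*

Let $\mathcal H$ be the space of odd functions that vanish outside $[-\log N,\log N]$ and have finite norm $\|g\|_{\mathcal H}^2=\int_{\mathbb R}\{g^2+(g''')^2\}$. For a matrix $A$, let $g_A$ maximise

$$Q(g;\mu_A,y)-\|g\|_{\mathcal H}^2/\log N$$

over $\mathcal H$, and let $I_A$ be the maximum. The criterion is quadratic, so

$$I_A=D(g_A;\mu_A,y)=|g_A[A]|^2+\|g_A\|_{\mathcal H}^2/\log N.\tag{4}$$

Estimation proceeds in three steps. First, let $\tilde\theta$ minimise $|Y-\vartheta(T)|_1$ over $\vartheta\in\Theta$. This is a convex problem. Put $\tilde\varepsilon=Y-\tilde\theta(T)$, $\hat\sigma=\mathrm{med}(\tilde\varepsilon)$ and $\hat A=\tilde\varepsilon/\hat\sigma$.

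Secondly, form the pseudo-observations and their estimated effective sample size,

$$Y^*=\tilde\theta(T)+\hat\sigma\,g_{\hat A}[\hat A]/I_{\hat A},\qquad\hat\nu=NI_{\hat A}/\hat\sigma^2.\tag{5}$$

Thirdly, smooth $Y^*$ as though its entries were independent. The smoothing spline $\hat\theta_S$ minimises $|Y^*-\vartheta(T)|^2+\zeta\sum a_k\vartheta_k^2$ over $\vartheta=\sum\vartheta_k\phi_k$. The Pinsker estimator is

$$\hat\theta=\sum_k\ell_k(\hat\nu)\{\tilde\theta_k+\langle\phi_k(T),Y^*-\tilde\theta(T)\rangle\}\phi_k.\tag{6}$$

If a denominator vanishes, both estimators are taken to be $\tilde\theta$.

## 3. THE EQUIVALENT KERNEL AND THE RISK FOR AN ARBITRARY ERROR MATRIX

In this section the only randomness is that of the covariates. Let

$$G_\zeta(t,s)=\sum_k\frac{\phi_k(t)\phi_k(s)}{1+\zeta a_k}.$$

This is the centred Green's function for independent data, whose local form is the kernel of Silverman (1984).

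**PROPOSITION 1.** *Assume Condition 1. Let $N\to\infty$, and let $\varepsilon$ be any sequence of nonrandom matrices for which $\sigma=\mathrm{med}(\varepsilon)$ is moderate. Put*

$$A=\varepsilon/\sigma,\qquad\varepsilon^*=\sigma g_A[A]/I_A,\qquad\nu_\varepsilon=NI_A/\sigma^2.$$

*Then $|\varepsilon^*|^2\le N/\nu_\varepsilon$, and the following hold uniformly in $\theta\in\Theta$.*

(i) *If $\zeta\asymp K^{-2\beta}$ is nonrandom, then*

$$\Big\|\hat\theta_S-\int G_\zeta(\cdot,s)\theta(s)\,dF(s)-\frac1N\sum_{i,j}G_\zeta(\cdot,T_{ij})\varepsilon^*_{ij}\Big\|^2=o_p\{R(\nu_\varepsilon)\}.$$

(ii) *For every $b>0$, $\limsup E\min\{\|\hat\theta-\theta\|^2/R(\nu_\varepsilon),\,b\}\le1$.*

(iii) *For every sequence $\sigma'\asymp\sigma$ and every $g\in\mathcal G$,*

$$\sigma'^2\nu_\varepsilon/N\ge Q(g;\mu_{\varepsilon/\sigma'},y)-o(1).$$

*In particular, if $y\to y_0$ and $\mu_{\varepsilon/\sigma'}\to\mu$ weakly, then $\liminf\sigma'^2\nu_\varepsilon/N\ge I(\mu,y_0)$.*

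*Remark* 1. By conditioning, the proposition applies to errors with any dependence within or between clusters. The largest singular values of $\varepsilon$ are unrestricted, so strong random effects are allowed.

*Remark* 2. Part (i) says that the spline acts as an ordinary kernel smoother of data whose errors are $\varepsilon^*_{ij}$. The estimators of Lin et al. (2004) are local at the cluster level. Here each pseudo-observation draws on all the clusters.

## 4. THE INFORMATION WHEN THE COVARIANCE IS UNKNOWN

From now on the rows of $\varepsilon$ are independent Gaussian vectors with mean zero and covariance $\Sigma$. Both $m$ and $\Sigma$ may depend on $n$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma$.

*Condition* 2. As $n\to\infty$, one of the following holds for a moderate sequence $\sigma$.

(a) We have $m/n\to\gamma\in[0,\infty)$ and $\lambda_m\ge c_0\sigma^2$ for some $c_0>0$. The empirical law of the $\lambda_j/\sigma^2$ converges weakly to a probability law $H$.

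(b) We have $m/n\to\infty$, $\sum_{j>2n}\lambda_j=m\sigma^2$ and $\sum_{j>n/4}\lambda_j\le Cm\sigma^2$.

Neither case bounds $\lambda_1$. Case (b) allows polynomially decreasing eigenvalues, and it allows $\Sigma$ to be singular.

In case (a), $y\to y_0=\min(\gamma,1/\gamma)$ and $\mu_{\varepsilon/\sigma}$ converges weakly in probability to a nonrandom law $\mu$. If $\gamma=0$, then $\mu$ is the law of $\pm\lambda^{1/2}$ with $\lambda\sim H$. If $\gamma>0$, the theorem of Silverstein (1995) states that the eigenvalue distribution of $\varepsilon\varepsilon^{\mathrm T}/(n\sigma^2)$ converges to the law whose Stieltjes transform $v(z)$ satisfies

$$z=-\frac1v+\gamma\int\frac{\lambda\,dH(\lambda)}{1+\lambda v},\qquad\mathrm{Im}\,z>0,\quad\mathrm{Im}\,v>0.\tag{7}$$

Then $\mu$ is the law of $\pm\{l/\max(1,\gamma)\}^{1/2}$, where $l$ is drawn from this limit conditionally on $l>0$.

Define the effective sample size by

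$$N_*=\begin{cases}N\,I(\mu,y_0)/\sigma^2&\text{in case (a)},\\[2pt] m^2/\kappa&\text{in case (b)},\end{cases}\tag{8}$$

where $\kappa>0$ solves $\sum_j\lambda_j/(\lambda_j+\kappa)=n$.

To represent ignorance of the eigenvectors, replace $\Sigma$ by $O\Sigma O^{\mathrm T}$, where $O$ is a uniformly distributed orthogonal matrix common to all clusters. Let $f$ be the resulting marginal density of $\varepsilon$ on $\mathbb R^{n\times m}$. Its total Fisher information is $J=\int\|\nabla f\|_F^2/f$, where $\|\cdot\|_F$ is the Frobenius norm.

**PROPOSITION 2.** (i) *Assume Condition 2(a). If $\gamma=0$, then $I(\mu,0)=\int\lambda^{-1}dH$. If $\gamma>0$, then $\mu$ has a bounded density $\rho$ and*

$$I(\mu,y_0)=(1-y_0)^2\int\frac{\rho(x)}{x^2}\,dx+\frac{4\pi^2}3y_0^2\int\rho^3(x)\,dx,\tag{9}$$

*the first term being omitted if $y_0=1$.*

(ii) *Under Condition 2, $J/N_*\to1$.*

(iii) *For all $n$, $m$ and positive definite $\Sigma$,*

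$$J\le n\,\mathrm{tr}(\Sigma^{-1})-\frac n{n+m}\sum_{j<k}\frac{(\lambda_j-\lambda_k)^2}{\lambda_j\lambda_k(\lambda_j+\lambda_k)}.$$

*Remark* 3. For $0<\gamma<1$, the first term of (9) is the largest value of $Q$ over multiples of $g(x)=1/x$. It therefore corresponds to the sample covariance, and the second term is the gain from shrinkage. The proof shows that the optimal transformation is

$$\xi(x)=\frac{1-y_0}x+2y_0\,\mathrm{p.v.}\!\int\frac{\rho(x')}{x-x'}\,dx'.\tag{10}$$

## 5. THE EFFICIENCY BOUND

Let $\mathcal O$ be the set of all covariance matrices with eigenvalues $\lambda_1,\dots,\lambda_m$.

**THEOREM 1.** *Assume Conditions 1 and 2, with independent Gaussian clusters, and fix $b\ge2$.*

(i) *Every estimator $\check\theta$, even one that uses $\lambda_1,\dots,\lambda_m$, satisfies*

$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta,\ \Sigma\in\mathcal O}E\min\left\{\frac{\|\check\theta-\theta\|^2}{R(N_*)},\,b\right\}\ge1.$$

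(ii) *The estimator* (6), *which uses no information about $\Sigma$, satisfies*

$$\lim_{n\to\infty}\ \sup_{\theta\in\Theta,\ \Sigma\in\mathcal O}E\min\left\{\frac{\|\hat\theta-\theta\|^2}{R(N_*)},\,b\right\}=1.$$

*Remark* 4. Part (i) implies the same lower bound for the untruncated risk. Its proof permits any dependence among the $T_{ij}$, provided that each has law $F$ and $T$ is independent of $\varepsilon$.

*Remark* 5. Suppose only that $\lambda_m\ge c$ and $\mathrm{tr}(\Sigma)\le Cm$, as when variances are bounded and there is measurement error. Every subsequence then has a further subsequence satisfying Condition 2. Hence the theorem holds, with $J$ in place of $N_*$, for an arbitrary sequence of cluster sizes.

*Remark* 6. In case (a) with $\gamma=0$ we have $N_*\sim n\,\mathrm{tr}(\Sigma^{-1})$. The value found by Lin et al. (2004) is then optimal among all estimators and is attained without knowing $\Sigma$. If $\gamma>0$, Proposition 2 gives

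$$I(\mu,y_0)\le\int\frac{dH(\lambda)}\lambda-\frac\gamma{2(1+\gamma)}\iint\frac{(\lambda-\lambda')^2}{\lambda\lambda'(\lambda+\lambda')}\,dH(\lambda)\,dH(\lambda').$$

Unless $H$ is a point mass, no estimator can then attain their value uniformly over $\mathcal O$.

*Remark* 7. If $m/n\to\infty$ and $c\le\lambda_j\le C$ for all $j$, then $\kappa\sim\mathrm{tr}(\Sigma)/n$ and $N_*\sim nm^2/\mathrm{tr}(\Sigma)$. This is the effective sample size of unweighted smoothing. Thus full use of the correlation and working independence are the two ends of one efficiency bound.

*Remark* 8. Unknown correlation can also improve the rate. Let the errors be Brownian motion observed at times $j/m$, so that $\Sigma_{jk}=\min(j,k)/m$ and

$$\lambda_j^{-1}=4m\sin^2\{(2j-1)\pi/(4m+2)\}.$$

If $m/n\to\infty$ and $\beta>1$, Condition 2(b) holds with $\sigma^2\asymp1/n$. Comparison with an integral gives $n=m(1+4m\kappa)^{-1/2}+O(1)$, so $\kappa\sim m/(4n^2)$ and

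$$N_*\sim4mn^2.$$

Unweighted smoothing has effective sample size $nm^2/\mathrm{tr}(\Sigma)\sim2mn$, whereas $n\,\mathrm{tr}(\Sigma^{-1})\sim2m^2n$. A factor $2n$ is gained with no model for the covariance, although the sample covariance is singular.

## 6. DISCUSSION

The bound measures what can be learned about the correlation from replication over clusters alone. A correct model for the eigenvectors, such as stationarity, changes the problem and may allow a smaller risk.

Attainment has been proved for covariates that are independent within clusters, as in a randomised experiment or in the simulations of Lin et al. (2004). It does not cover the case in which the covariate is the observation time and the covariance depends on it. We have also taken $F$ and $\Theta$ as known and truncated the loss. We have not studied finite-sample performance, and the factors $\log N$ in § 2.3 were chosen for the convenience of the proof.

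## APPENDIX

### *Proofs*

*Derivatives of spectral maps.* Let $g$ be odd and twice continuously differentiable. The derivative $g'_A$ of the map $A\mapsto g[A]$ is a symmetric operator on $\mathbb R^{n\times m}$; see Candès et al. (2013). Its eigenvalues are:

- $g'(x_k)$, on $u_kv_k^{\mathrm T}$;
- $\{g(x_k)\mp g(x_l)\}/(x_k\mp x_l)$, on $u_kv_l^{\mathrm T}\pm u_lv_k^{\mathrm T}$ for $k<l$;
- $g(x_k)/x_k$, with multiplicity $q-p$, on the remaining directions.

Hence

$$\|g'_A\|_{\rm op}\le\sup|g'|,\qquad|N^{-1}\mathrm{tr}(g'_A)-D(g;\mu_A,y)|\le\sup|g'|/q.\tag{A1}$$

Any $g\in\mathcal H$ can be written as $g(x)=\int e^{isx}\tilde g(s)\,ds$ with $\int(1+s^2)|\tilde g|\le C\|g\|_{\mathcal H}$. Thus $g$, $g'$ and $g''$ are bounded by $C\|g\|_{\mathcal H}$.

Let $\bar A$ be the symmetric matrix with off-diagonal blocks $q^{-1/2}A$ and $q^{-1/2}A^{\mathrm T}$ and zero diagonal blocks. Then $q^{-1/2}g[A]$ is the upper right block of $g(\bar A)$. By Duhamel's formula, the second derivative in $t$ of $\exp\{is(\bar A+t\bar\Delta)\}$ has Frobenius norm at most $s^2\|\bar\Delta\|_{\rm op}\|\bar\Delta\|_F$. Therefore

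$$|g[A+\Delta]-g[A]-g'_A\Delta|\le C\|g\|_{\mathcal H}|\Delta|_\infty|\Delta|.\tag{A2}$$

*Two lemmas.* For a moderate sequence $\sigma$, put

$$r=\sigma^2K/N=K^{-2\beta},\qquad\eta^2=KN^{-1/2}=O(N^{-\delta_0}).$$

Let $w_k=\min\{1,(K/k)^\beta\}$, and for $h=\sum h_k\phi_k$ let $\|h\|_K^2=\sum h_k^2/w_k^2$. If $h$ is a difference of two elements of $\Theta$, then $\|h\|_K^2\le\|h\|^2+Cr$.

**LEMMA A1.** *Let $\mathcal D$ be a nonrandom symmetric operator on $\mathbb R^{n\times m}$ with norm at most one, and let $B$ be a nonrandom matrix. With suprema taken over $\|h\|_K\le1$ and $\|h'\|_K\le1$,*

$$\sup\Big|\langle h(T),\mathcal Dh'(T)\rangle-N^{-1}\mathrm{tr}(\mathcal D)\int hh'\,dF\Big|=O_p(\eta^2),\tag{A3}$$

$$E\sup\langle h(T),B\rangle^2\le C|B|^2K/N,\tag{A4}$$

$$\sup|h(T)|_\infty^2=O_p(N^{1/2}).\tag{A5}$$

*Proof.* Index the entries by $a=(i,j)$, and let $Z_a=\{w_k\phi_k(T_a)\}_{k\ge1}$. These vectors are independent, with mean zero and covariance $\mathrm{diag}(w_k^2)$. Condition 1 and summation over dyadic blocks give $Z_a^{\mathrm T}Z_a\le CK$.

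The left side of (A3) is at most the Hilbert–Schmidt norm of $N^{-1}\sum_{a,a'}\mathcal D_{aa'}Z_aZ_{a'}^{\mathrm T}$ minus its mean. Centred terms belonging to different sets $\{a,a'\}$ are orthogonal. The second moment is therefore at most $CK^2N^{-2}\sum\mathcal D_{aa'}^2\le CK^2/N$.

The supremum in (A4) is the squared length of $N^{-1}\sum B_aZ_a$, which gives (A4).

For (A5) we may transpose so that $n=p$. By the Cauchy–Schwarz inequality, $h(T)h(T)^{\mathrm T}\le M$ in the positive semidefinite order, where $M_{ii'}=\sum_jZ_{ij}^{\mathrm T}Z_{i'j}$. The diagonal entries of $M$ are at most $CKq$, and the others have second moment at most $CKq$. Hence $\|M\|_{\rm op}/q=O_p\{K+(pK)^{1/2}\}=O_p(N^{1/2})$. ∎

**LEMMA A2.** *Let $\sigma=\mathrm{med}(\varepsilon)>0$ and let $N$ be large. There are a matrix $S$ with $|S|=1$ and an orthogonal projection $\mathcal P$ of rank at least $cN$, both determined by $\varepsilon$, such that, whenever $|\Delta|_\infty\le\sigma$,*

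$$|\varepsilon+\Delta|_1\ge|\varepsilon|_1+\langle S,\Delta\rangle+|\mathcal P\Delta|^2/(8\sigma).$$

*Proof.* Transpose and rotate so that $\varepsilon=q^{1/2}(\mathrm{diag}(x_k),0)$ is $p\times q$. Let $S_0=(I_p,0)$, $S=q^{1/2}S_0$ and $\mathcal S=\{\lceil p/2\rceil,\dots,p\}$. Let $\mathcal P$ retain the antisymmetric part of the $\mathcal S\times\mathcal S$ block and the whole of the $\mathcal S\times\{p+1,\dots,q\}$ block. Since $\mathcal S$ has at least $p/2$ elements and $q$ is large, the rank is at least $cN$.

There is an antisymmetric $q\times q$ matrix $\Omega$, supported on the indices $\mathcal S\cup\{p+1,\dots,q\}$, such that

$$S_0\Omega=\mathcal P\Delta/(4\sigma q^{1/2}),\qquad\|\Omega\|_F^2\le2\|S_0\Omega\|_F^2.$$

As $S_0e^\Omega$ has operator norm one, the nuclear norm of $\varepsilon+\Delta$ is at least $\mathrm{tr}\{(S_0e^\Omega)^{\mathrm T}(\varepsilon+\Delta)\}$.

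The matrix $S_0(e^\Omega-I-\Omega)$ has nuclear norm at most $\|\Omega\|_F^2/2$, and only its rows in $\mathcal S$ are nonzero. Those rows of $\varepsilon+\Delta$ have operator norm at most $2\sigma q^{1/2}$. Also $\mathrm{tr}\{(S_0\Omega)^{\mathrm T}\varepsilon\}=0$. The trace is thus at least

$$\mathrm{tr}\{S_0^{\mathrm T}(\varepsilon+\Delta)\}+\frac{\|\mathcal P\Delta\|_F^2}{4\sigma q^{1/2}}-\frac{\|\mathcal P\Delta\|_F^2}{8\sigma q^{1/2}}.$$

Divide by $pq^{1/2}$. ∎

*Proof of Proposition* 1. The bound on $|\varepsilon^*|^2$ follows from (4). We write $\tilde O_p$ for $O_p$ up to a power of $\log N$. All bounds are uniform in $\theta$.

*Step* 1: *the pilot estimator.* Suppose that $\|\theta-\tilde\theta\|>Mr^{1/2}$ for a large fixed $M$. By convexity there is $\vartheta\in\Theta$ such that $h=\theta-\vartheta$ satisfies

$$\|h\|=Mr^{1/2},\qquad\|h\|_K^2\le2M^2r,\qquad|\varepsilon+h(T)|_1\le|\varepsilon|_1.$$

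By (A5) and (A3), with probability tending to one, every such $h$ has $|h(T)|_\infty\le\sigma$ and $|\mathcal Ph(T)|^2\ge cM^2r$. Lemma A2 then gives

$$\sup_{\|h'\|_K\le1}|\langle S,h'(T)\rangle|\ge cM(K/N)^{1/2}.$$

By (A4) this has probability at most $C/M^2$. From now on put $h=\theta-\tilde\theta$. Using (A3) and (A5) again, we have

$$\|h\|_K=O_p(r^{1/2}),\qquad|h(T)|=O_p(r^{1/2}),\qquad|h(T)|_\infty=O_p(\sigma\eta).\tag{A6}$$

*Step* 2: *the estimated transformation.* Since $|D(g;\mu,y)|\le\sup|g'|$, equation (4) shows that $\|g_A\|_{\mathcal H}$ and $I_A$ are $O(\log N)$. Fix $g\in\mathcal G$ with $g'=1$ on $[-1,1]$ and $g'\ge-1/8$ everywhere. As $\mu_A([-1,1])\ge1/2$, we have $D(g;\mu_A,y)\ge1/8$. Using a small multiple of $g$ in the criterion gives $I_A\ge c$.

Let $B=\tilde\varepsilon/\sigma=A+h(T)/\sigma$ and $s=\hat\sigma/\sigma$, so that $\hat A=B/s$. By Weyl's inequality and (A6), the values $x_k$ for $A$ and $B$ differ by $O_p(\eta)$ uniformly in $k$. In particular $s=1+O_p(\eta)$.

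Suppose that $\|g\|_{\mathcal H}\le1$. Then $g^2$ and the divided differences of $g$ are Lipschitz with a fixed constant. Moreover, $g(\cdot/s)-g$ and its derivative are uniformly $O_p(\eta\log N)$, and

$$D(g;\mu_{\hat A},y)=sD\{g(\cdot/s);\mu_B,y\}.$$

It follows that the linear and quadratic parts of the criteria for $A$ and $\hat A$ differ by $\tilde O_p(\eta)$ on the unit ball of $\mathcal H$. Both quadratic parts are at least $\|g\|_{\mathcal H}^2/\log N$ in magnitude. Subtracting the normal equations gives

$$\|g_{\hat A}-g_A\|_{\mathcal H}=\tilde O_p(\eta),\qquad I_{\hat A}-I_A=\tilde O_p(\eta).$$

Thus $\hat\nu/\nu_\varepsilon\to1$ in probability.

Put $\psi=g_A/I_A$ and $\chi(x)=sg_{\hat A}(x/s)/I_{\hat A}-\psi(x)$. Then $D(\psi;\mu_A,y)=1$. Both $\sup|\chi'|$ and the Sobolev norm $\{\int(\chi^2+\chi'^2)\}^{1/2}$ are $\tilde O_p(\eta)$.

*Step* 3: *linearisation.* By (5),

$$Y^*-\theta(T)-\varepsilon^*=(\psi'_A-I)h(T)+\sigma\{\psi[B]-\psi[A]-\psi'_A(B-A)\}+\sigma(\chi[B]-\chi[A])+\sigma\chi[A].$$

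Take the inner product with $h'(T)$, where $\|h'\|_K\le1$, so that $|h'(T)|=O_p(1)$ uniformly.

The first term contributes $\tilde O_p(\eta^2r^{1/2})$, by (A1), (A3) and $q^{-1}\le\eta^2$. The second and third have norm $\tilde O_p(\eta r^{1/2})$, by (A2), (A1) and (A6).

For the last term, expand $\chi$ in an orthonormal basis $\{\chi_j\}$ of the odd functions under the Sobolev norm of Step 2. Point evaluations are uniformly bounded in this norm, so $\sum_j\chi_j^2(x)\le C$ and $\sum_j|\chi_j[A]|^2\le C$. The Cauchy–Schwarz inequality and (A4) bound the contribution by $\sigma\tilde O_p(\eta)(K/N)^{1/2}$. Altogether,

$$\sup_{\|h'\|_K\le1}|\langle h'(T),Y^*-\theta(T)-\varepsilon^*\rangle|=\tilde O_p(\eta r^{1/2}).\tag{A7}$$

Since $c\le I_A\le C\log N$, a quantity that is $\tilde O_p(\eta^2r)$ is $o_p\{R(\nu_\varepsilon)\}$.

*Step* 4: *the three assertions.* Let $e_k=\langle\phi_k(T),\varepsilon^*\rangle$. Then $Ee_k=0$ and $Ee_k^2\le1/\nu_\varepsilon$.

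For (i), the approximating function $\bar\theta$ has coefficients $(\theta_k+e_k)/(1+\zeta a_k)$. Since $1+\zeta a_k\asymp w_k^{-2}$, we have $E\|\bar\theta-\theta\|_K^2=O(r)$. With $d=\hat\theta_S-\bar\theta$, the normal equations give

$$\langle d(T),(\hat\theta_S-\theta)(T)\rangle+\zeta\sum a_kd_k\hat\theta_{S,k}=\langle d(T),Y^*-\theta(T)\rangle,$$

$$\int d\,(\bar\theta-\theta)\,dF+\zeta\sum a_kd_k\bar\theta_k=\langle d(T),\varepsilon^*\rangle.$$

Subtract, and use (A3) and (A7), to obtain

$$c\|d\|_K\le O_p(\eta^2)(\|d\|_K+\|\bar\theta-\theta\|_K)+\tilde O_p(\eta r^{1/2}).$$

Hence $\|d\|^2=\tilde O_p(\eta^2r)$, which proves (i).

For (ii), by (A3) and (A7) the expression in braces in (6) equals $\theta_k+e_k+e_k'$, where $\sum w_k^2e_k'^2=\tilde O_p(\eta^2r)$. Since $\max_k\ell_k(\hat\nu)/w_k=\tilde O_p(1)$, the terms $e'_k$ are negligible.

Let $\omega$ and $\ell_k$ correspond to $\nu_\varepsilon$. Then $|\ell_k(\hat\nu)-\ell_k|\le o_p(1)\omega a_k^{1/2}$ uniformly in $k$. With probability tending to one, this difference vanishes whenever $\omega a_k^{1/2}>2$. Therefore

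$$\Big\|\hat\theta-\sum\ell_k(\theta_k+e_k)\phi_k\Big\|^2=o_p\{R(\nu_\varepsilon)\}.$$

The series in this display has risk at most $\omega^2L+\nu_\varepsilon^{-1}\sum\ell_k^2$, and (2) gives (ii).

For (iii), let $s=\sigma/\sigma'$ and $g_s(x)=sg(sx)$. For large $N$, $g_s$ lies in $\mathcal H$ and has bounded norm. Also $Q(g_s;\mu_A,y)=s^2Q(g;\mu_{\varepsilon/\sigma'},y)$. The inequality follows because $\sigma'^2\nu_\varepsilon/N=I_A/s^2$. The last claim holds because the integrands in $Q$ are bounded and continuous. ∎

*Proof of Proposition* 2(i). Rescale so that $\sigma=1$, and write $\varepsilon=G\Sigma^{1/2}$ with $G$ standard Gaussian. If $\gamma=0$, all singular values of $n^{-1/2}G$ tend to one. This identifies $\mu$, and (3) gives $I(\mu,0)=\int x^{-2}d\mu=\int\lambda^{-1}dH$.

Let $\gamma>0$. The singular values of $\varepsilon$ are at least $c_0^{1/2}$ times those of $G$. By the Marchenko–Pastur law, the limit of $\mu_\varepsilon$ therefore has no atom at zero, and its support excludes zero if $y_0<1$.

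Taking imaginary parts in (7) gives $\gamma\int\lambda^2|1+\lambda v|^{-2}dH\le|v|^{-2}$. Equation (7) also gives $zv+1-\gamma=-\gamma\int(1+\lambda v)^{-1}dH$. Hence

$$|v|\,|zv+1-\gamma|\le\gamma^{1/2}/c_0.$$

By Silverstein & Choi (1995), $v$ extends continuously to each $l>0$, where the limiting eigenvalue density is $\pi^{-1}\mathrm{Im}\,v(l)$. Thus $l\{\mathrm{Im}\,v(l)\}^2\le\gamma^{1/2}/c_0$, and a change of variable shows that $\rho$ is bounded.

Let $\tilde\rho(x)$ denote the principal value in (10). It is the limit in $L^2(dx)$, and so in $L^2(\mu)$, of the integrals over $|x-x'|>\delta$. Suppose that $g\in L^2(\mu)$ has divided differences that are bounded above on the support of $\mu$. Integrating over $|x-x'|>\delta$ and using monotone convergence gives

$$\iint\frac{g(x)-g(x')}{x-x'}\,d\mu\,d\mu=2\int g\tilde\rho\,d\mu,\qquad Q(g;\mu,y_0)=\int\xi^2d\mu-\int(g-\xi)^2d\mu.\tag{A8}$$

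The function $\xi$ is odd and belongs to $L^2(\mu)$, so it can be approximated by elements of $\mathcal G$. Hence $I(\mu,y_0)=\int\xi^2d\mu$.

If $y_0<1$, the first identity in (A8) with $g(x)=1/x$ gives $2\int x^{-1}\tilde\rho\,d\mu=-(\int x^{-1}d\mu)^2=0$. Finally, $\int\tilde\rho^2\rho=(\pi^2/3)\int\rho^3$ for densities in $L^3$ (Voiculescu, 1993). This proves (9). ∎

We shall use the following consequence of Halko et al. (2011, Proposition 10.4). If $M$ is a standard $n\times n$ Wishart matrix with $k\ge2n-1$ degrees of freedom and $n$ is large, then

$$E\|M^{-1}\|_{\rm op}^s\le(C/k)^s\qquad(1\le s\le n/4).\tag{A9}$$

**LEMMA A3.** *Under Condition 2, $\sigma^2N_*/N\asymp1$. For each $\delta>0$ there is $g\in\mathcal G$ such that, with probability tending to one,*

$$c\sigma\le\mathrm{med}(\varepsilon)\le C\sigma,\qquad Q(g;\mu_{\varepsilon/\sigma},y)\ge(1-\delta)\sigma^2N_*/N.$$

*In case* (b), *also $\kappa E\,\mathrm{tr}\{(\varepsilon\varepsilon^{\mathrm T})^{-1}\}\to1$.*

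*Proof.* Case (a) follows from weak convergence, since $\mu(\{0\})=0$ and $0<I(\mu,y_0)<\infty$.

In case (b), put $\tau=m\sigma^2$ and write $W=\varepsilon\varepsilon^{\mathrm T}=\sum\lambda_jG_jG_j^{\mathrm T}$, with independent standard Gaussian $n$-vectors $G_j$. Let $W_{(j)}$ omit the $j$th term.

The weights $\lambda_j'=\min\{\lambda_j,\tau/(2n)\}$ have sum at least $\tau$. To see this, use the first $2n$ weights if $\lambda_{2n}\ge\tau/(2n)$, and the remaining ones otherwise. The equation for $\kappa$ now gives

$$\tau/\{\tau/(2n)+\kappa\}\le n\le n/4+C\tau/\kappa.$$

Hence $\kappa\asymp\tau/n$ and $\sigma^2N_*/N=\tau/(n\kappa)\asymp1$.

After one index is removed, the weights $\lambda'$ still dominate a convex combination of vectors having $2n-1$ entries equal to $\tau/(2n)$ and the rest zero. The smallest eigenvalue is concave, so Jensen's inequality and (A9) give

$$E\|W^{-1}\|_{\rm op}^s\le E\|W_{(j)}^{-1}\|_{\rm op}^s\le(C/\tau)^s\qquad(1\le s\le n/4).\tag{A10}$$

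Thus $W\ge c\tau I$ with probability tending to one.

The terms with $j\le n/4$ have total rank at most $n/4$. By Chebyshev's inequality, the other terms have trace at most $Cn\tau$ with probability tending to one. The $\lceil n/2\rceil$th largest eigenvalue of $W$ is then at most $C\tau$. This proves the claim about $\mathrm{med}(\varepsilon)$. It also shows that $u=\mathrm{tr}(W^{-1})$ lies between $cn/\tau$ and $Cn/\tau$ with probability tending to one.

Let $b_j=G_j^{\mathrm T}W_{(j)}^{-1}G_j$. The Sherman–Morrison formula gives

$$n=\sum_j\frac{\lambda_jb_j}{1+\lambda_jb_j}.$$

Given $W_{(j)}$, the variable $b_j$ has mean $\mathrm{tr}(W_{(j)}^{-1})$ and variance $2\,\mathrm{tr}(W_{(j)}^{-2})$. Also $|\mathrm{tr}(W_{(j)}^{-1})-u|\le\|W_{(j)}^{-1}\|_{\rm op}$. Hence $E|b_j-u|\le Cn^{1/2}/\tau$ by (A10).

Put $\Phi(x)=\sum\lambda_jx/(1+\lambda_jx)$. On the event $cn/\tau\le u\le Cn/\tau$,

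$$|\Phi(u)-n|\le\frac{C\tau}n\sum_j\frac{\lambda_j}{\lambda_j+\kappa}|b_j-u|=O_p(n^{1/2}).$$

Condition 2(b) implies $\lambda_{2n}\le C\tau/n$. The terms with $j>2n$ therefore give $x\Phi'(x)\ge cn$ for $x\asymp n/\tau$. As $\Phi(1/\kappa)=n$, we conclude that $\kappa u\to1$ in probability, and in mean by (A10).

Finally, all the values $x_k$ of $\varepsilon/\sigma$ exceed some $c>0$ with probability tending to one. Choose $g\in\mathcal G$ with $g(x)=1/x$ on $[c,M]$ and $0\le g(x)\le1/x$ for $x>0$. Since $y\to0$,

$$Q(g;\mu_{\varepsilon/\sigma},y)\ge\int x^{-2}d\mu_{\varepsilon/\sigma}-M^{-2}-o(1)=\tau u/n-M^{-2}-o(1).$$

Take $M$ large. ∎

*Proof of Proposition* 2(ii). Rescale so that $\sigma=1$. We first prove that $\limsup J/N_*\le1$, treating the three regimes in turn.

*The case $m/n\to0$.* The score of the mixture is a conditional expectation:

$$-\nabla\log f(\varepsilon)=\varepsilon E(O\Sigma^{-1}O^{\mathrm T}\mid\varepsilon).\tag{A11}$$

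Hence $J\le n\,\mathrm{tr}(\Sigma^{-1})\sim N_*$.

*The case $m/n\to\gamma\in(0,\infty)$.* Put $\Lambda=-\log f$. The function $f(A)\exp\{\|A\|_F^2/(2c_0)\}$ is a mixture of log-convex functions and so is log-convex. Thus the Hessian of $\Lambda$ is at most $c_0^{-1}I$. Integration by parts gives $J=E\|\nabla\Lambda\|_F^2=E\,\mathrm{tr}(\nabla^2\Lambda)$.

The density $f$ is invariant under left and right orthogonal transformations. The singular values of $\varepsilon$ are almost surely positive and distinct, so

$$\nabla\Lambda(\varepsilon)=q^{1/2}\sum\psi_ku_kv_k^{\mathrm T}$$

for some numbers $\psi_k$. By (A11), $0\le\psi_k\le x_k/c_0$. Define $\psi(\pm x_k)=\pm\psi_k$.

On the set of matrices having the same singular values as $\varepsilon$, the gradient $\nabla\Lambda$ coincides with $\psi[\cdot]$. The Hessian therefore has the $N-p$ eigenvalues of the second and third kinds listed before (A1), with $g=\psi$. Its other $p$ eigenvalues are at most $1/c_0$. Consequently

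$$J/N=E\{2N^{-1}\mathrm{tr}(\nabla^2\Lambda)-|\nabla\Lambda|^2\}\le EQ^\circ(\psi;\mu_\varepsilon,y)+2/(c_0q),\tag{A12}$$

where $Q^\circ$ is $Q$ with the double integral restricted to $|x|\ne|x'|$. The bound on the Hessian also shows that $x/c_0-\psi(x)$ is nondecreasing on the points $x_k$. It extends to an odd nondecreasing function on $\mathbb R$, bounded in absolute value by $|x|/c_0$.

Consider any nonrandom symmetric laws $\mu_n\to\mu$ and any functions $\psi_n$ with this last property. By Helly's theorem, every subsequence has a further subsequence and a limit $\psi_\infty$, with the same property, such that $\psi_n(x_n)\to\psi_\infty(x)$ whenever $x_n\to x$ and $\psi_\infty$ is continuous at $x$.

Represent $\mu_n\otimes\mu_n$ by pairs that converge almost surely. Since $\mu$ has a density, the integrand of $Q^\circ$ then converges almost surely. It is bounded above by $2/c_0$, so Fatou's lemma and (A8) give

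$$\limsup Q^\circ(\psi_n;\mu_n,y)\le Q(\psi_\infty;\mu,y_0)\le I(\mu,y_0).$$

The middle term is $-\infty$ if $\psi_\infty\notin L^2(\mu)$.

Now $\mu_\varepsilon\to\mu$ in probability and $Q^\circ\le2/c_0$. A second use of Fatou's lemma, in (A12), yields $\limsup J/N\le I(\mu,y_0)$.

*The case $m/n\to\infty$.* Use the notation of Lemma A3. Since $\sum_{k\le m}(4km)^{-1/2}\le1$, there is $k>2n$ with $\lambda_k\ge\tau(4km)^{-1/2}$. Put

$$X=(\lambda_1^{1/2}G_1,\dots,\lambda_k^{1/2}G_k),\qquad W_1=XX^{\mathrm T},$$

$$\Gamma=\sum_{j\le k}G_jG_j^{\mathrm T}-(k-n-1)I,\qquad\Xi=W_1^{-1}\Gamma.$$

For a fixed symmetric matrix $B$, the vector field $X\mapsto BW_1^{-1}X/2$ moves $W$ with velocity $B$. Its divergence is $(k-n-1)\mathrm{tr}(BW_1^{-1})/2$. Gaussian integration by parts, justified by (A9), gives

$$E\,\mathrm{tr}\{B\nabla h(W)\}=E\{h(W)\,\mathrm{tr}(B\Xi)\}/2$$

for smooth $h$ with compact support in the positive definite cone.

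The law of $(W,\Xi)$ is invariant under orthogonal conjugation, and $W$ almost surely has distinct eigenvalues. Hence $\bar\Xi=E(\Xi\mid W)$ is diagonal in an eigenbasis of $W$. The density $f_W$ of $W$ thus has weak gradient $-f_W\bar\Xi/2$.

Since $f(\varepsilon)\propto f_W(W)\det(W)^{-(m-n-1)/2}$,

$$-\nabla\log f(\varepsilon)=(m-n-1)W^{-1}\varepsilon+\bar\Xi\varepsilon.$$

The rank-deficient matrices have codimension at least two and do not affect the weak derivative.

The first term has expected squared Frobenius norm $(m-n-1)^2E\,\mathrm{tr}(W^{-1})\sim m^2/\kappa$. For the second, $\|\bar\Xi\varepsilon\|_F=\|W^{1/2}\bar\Xi\|_F$. Moreover $W-W_1$ is independent of $X$, with mean at most $\tau I$, and $E\|\Gamma\|_F^4\le C(n^2k)^2$. Jensen's inequality and (A9) give

$$\begin{aligned}E\|\bar\Xi\varepsilon\|_F^2&\le E\|W^{1/2}\Xi\|_F^2\le E\{(\|W_1^{-1}\|_{\rm op}+\tau\|W_1^{-1}\|_{\rm op}^2)\|\Gamma\|_F^2\}\\&\le Cn^2\left(\frac1{\lambda_k}+\frac\tau{k\lambda_k^2}\right)\le\frac{Cn^2m}\tau.\end{aligned}$$

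This is $O(nm/\kappa)=o(m^2/\kappa)$.

*The reverse inequality.* In every regime, expand $E|\nabla\log f(\varepsilon)+g[\varepsilon]|^2\ge0$ for $g\in\mathcal G$ and integrate by parts. By (A1),

$$J/N\ge EQ(g;\mu_\varepsilon,y)-O(1/q).$$

For fixed $g$ the functional $Q$ is bounded, so Lemma A3 gives $\liminf J/N_*\ge1$. ∎

*Proof of Proposition* 2(iii). Let $\Psi_0=\varepsilon O\Sigma^{-1}O^{\mathrm T}$ and $\Psi=E(\Psi_0\mid\varepsilon)$. By (A11),

$$J=n\,\mathrm{tr}(\Sigma^{-1})-E\|\Psi_0-\Psi\|_F^2.$$

As $\Psi$ is diagonal in the singular vectors of $\varepsilon$, we have $\mathrm{tr}(\Psi^{\mathrm T}\varepsilon B)=0$ for every antisymmetric $B$.

Work in an eigenbasis of $O\Sigma O^{\mathrm T}$, where the columns $X_j$ of $\varepsilon$ are independent with covariances $\lambda_jI_n$. Take

$$B_{jk}=b_{jk}X_j^{\mathrm T}X_k,\qquad b_{jk}=\frac{\lambda_j-\lambda_k}{\lambda_j\lambda_k(\lambda_j+\lambda_k)},$$

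and let $s$ be the sum over $j<k$ in the statement. Gaussian moments give

$$E\,\mathrm{tr}(\Psi_0^{\mathrm T}\varepsilon B)=n\sum_{j,k}b_{jk}\lambda_j=ns,$$

$$E\|\varepsilon B\|_F^2=\sum_k\lambda_k\Big\{n\Big(\sum_jb_{jk}\lambda_j\Big)^2+n(n+1)\sum_jb_{jk}^2\lambda_j^2\Big\}\le n(n+m)s.$$

The Cauchy–Schwarz inequality yields $E\|\Psi_0-\Psi\|_F^2\ge ns/(n+m)$. ∎

*Proof of Theorem* 1. For (i), we adapt to a truncated loss the van Trees argument for Pinsker's bound (Belitser & Levit, 1995). Give $\Sigma$ the uniform prior on $\mathcal O$, so that $\varepsilon$ has density $f$.

By invariance under signed permutations of rows and columns, the entries of $\nabla\log f(\varepsilon)$ are uncorrelated, with common variance $J/N$. The Fisher information for each $\theta_k$ is therefore $(J/N)\sum_{i,j}E\phi_k^2(T_{ij})=J$.

Put $\nu=N_*$, $\ell_k=\ell_k(\nu)$ and $\mathcal K=\{k:0<\ell_k<1\}$. Fix $0<\delta<1/2$. Choose a smooth compactly supported density with mean zero, variance $1-\delta$ and Fisher information at most $1+2\delta$. Let $U_k$ be independent draws from it, and set

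$$\theta_k=s_kU_k,\qquad s_k^2=\frac{\ell_k}{\nu(1-\ell_k)}\qquad(k\in\mathcal K).$$

Set the other coefficients to zero. By (2), $\sum a_ks_k^2\to L$, while $\max a_ks_k^2\le(\nu\omega^2)^{-1}\to0$. Hence the prior probability of $\Theta$ tends to one. As the loss is bounded, it suffices to bound the Bayes risk.

Let $S_k$ be minus the derivative in $\theta_k$ of the joint log density of $\theta$ and the data. By Proposition 2(ii), for large $n$,

$$ES_k^2\le(1+2\delta)s_k^{-2}+J\le(1+2\delta)\nu/\ell_k.$$

With sums taken over $\mathcal K$, define

$$R_0=\nu^{-1}\sum\ell_k\sim R(\nu),\qquad U=R_0^{-1}\sum(\theta_k-\check\theta_k)^2,\qquad\chi(u)=\min(1,1/u).$$

Integration by parts in each $\theta_k$, with $|u\chi'(u)|\le1$, gives

$$E\sum\frac{\ell_k}\nu(\theta_k-\check\theta_k)\chi(U)S_k\ge R_0E\chi(U)-\frac2\nu.$$

By the Cauchy–Schwarz inequality, the left side is at most

$$R_0[(1+2\delta)E\{U\chi^2(U)\}]^{1/2}\le\tfrac12R_0[1+2\delta+E\{U\chi^2(U)\}].$$

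Since $\nu R_0\to\infty$, it follows that

$$E\{U\chi^2(U)-2\chi(U)+2\}\ge1-2\delta-o(1).$$

The expression in braces is $U$ for $U\le1$ and $2-1/U$ for $U>1$, so it is at most $\min(U,2)$. Since $U\le\|\check\theta-\theta\|^2/R_0$ and $\delta$ is arbitrary, (i) follows.

For (ii), the law of the singular values of $\varepsilon$ is the same for all $\Sigma\in\mathcal O$. Lemma A3 and Proposition 1(iii) show that, for every $\delta>0$, with probability tending to one uniformly over $\mathcal O$,

$$c\sigma\le\mathrm{med}(\varepsilon)\le C\sigma,\qquad\nu_\varepsilon\ge(1-2\delta)N_*.$$

Proposition 1(ii) holds along every sequence of such matrices, and hence uniformly over them. Condition on $\varepsilon$, use the fact that $R(\nu)$ is a negative power of $\nu$, and let $\delta\to0$. The upper limit in (ii) is then at most one, and (i) shows that the limit equals one. ∎
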